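# The Multivariate Watson Distribution: Worst-Case Efficiency of Closed-Form Moment Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much statistical efficiency is lost when the concentration $\kappa$ of a Watson distribution in dimension $p\ge3$ is estimated in closed form. By a closed form of order $k$ we mean a fixed semialgebraic function of the sample moments of degree at most $2k$. The formulas of Sra and Karp (*J. Multivariate Anal.* 114, 2013) have order one. Efficiency is measured in the large-sample limit, with $p$ and $\kappa\neq0$ fixed.

For every $k\ge2$ we give an explicit formula for the smallest possible worst-case loss of efficiency. It is correct up to a factor polynomial in $k$ and independent of $p$. The loss is $9^{-k+o(k)}$ in each fixed dimension and $(9/25)^{k+o(k)}$ in the worst case over all dimensions, and the formula describes the whole transition between these rates. An explicit estimator attains the optimum. In every sufficiently high dimension, each closed form built from moments of degree at most four is less than two-thirds efficient at some concentrations.

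## 1 Introduction

The likelihood equation for the Watson concentration fits on one line, but solving it means inverting a ratio of Kummer functions. Sra and Karp (2013) enclosed the solution between closed-form bounds and proposed these bounds as approximations. How far can the closed-form approach be taken?

Refining the formulas alone cannot give a consistent estimator, because the Kummer ratio is transcendental. Allowing them to use fourth moments does give consistency, and higher moments improve the efficiency. We measure the loss that remains at each order.

Our main result, Theorem 3.2, concerns semialgebraic functions of the moments of degree at most $2k$, where $k\ge2$ and $p\ge3$. It shows that the least possible worst-case loss of asymptotic efficiency is
$$
k^{O(1)}\min_{0\le\omega<1}\Big(\frac{3-\omega}{5+\omega}\Big)^{2k}
\Big(\frac{(1+\omega)(3-\omega)^3}{(1-\omega)(3+\omega)^3}\Big)^{p/2-1},
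$$
where the implied constant is absolute. Three consequences follow:

1. In a fixed dimension, efficiency $1-\varepsilon$ at all concentrations requires order $(1+o(1))\log(1/\varepsilon)/\log 9$, and this order suffices.
2. For all dimensions at once, $\log 9$ is replaced by $\log(25/9)$.
3. The transition between the two rates takes place when $p$ is proportional to $k$.

### 1.1 Related Work

Bijral et al. (2007) gave a heuristic closed-form approximation to the maximum-likelihood estimate. The rigorous bounds of Sra and Karp were extended by Sablica and Hornik (2022), and Segura (2024) surveys bounds of this kind. These works concern the numerical error of particular formulas.

Consistent explicit estimators come from integration by parts, through score matching (Hyvärinen, 2005) or Stein's method of moments (Ebner et al., 2023). Mardia et al. (2016) developed score matching on spheres and computed its efficiency for the von Mises distribution. The work closest to ours is that of Fischer et al. (2024). They constructed a fourth-moment estimator for the Watson distribution, proved its asymptotic normality, and compared it by simulation with the Sra–Karp approximation. Nagai and Yano (2026) characterised when score matching is efficient. Kobayashi and Wynn (2014) studied efficient algebraic estimators in models whose mean and natural parameters are algebraically related, a condition that fails here. We know of no earlier determination of the worst-case loss as a function of order and dimension.

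We first reduce the question to one about orthogonal polynomials. This step combines standard tools: semialgebraic geometry, the optimal weighting of moment conditions (Hansen, 1982; see also Chamberlain, 1987), and a decomposition in the spirit of the convolution theorem of Hájek (1970). Our contribution is the solution of the resulting extremal problem, uniformly in $k$ and $p$. For this we borrow Szegő's outer-function argument and the discretisation of weighted equilibrium measures (Szegő, 1975; Saff and Totik, 1997). The estimates we need are proved in the appendix.

## 2 Background

The Watson density on the unit sphere of $\mathbb R^p$ is proportional to $\exp(\kappa(\mu^Tx)^2)$, where $\mu$ is a unit vector. Throughout, $p\ge3$, $\kappa\ne0$, and
$$
a=\tfrac12,\qquad c=\tfrac p2,\qquad \beta=\tfrac p2-1\ge\tfrac12 .
$$
The law $P$ of $t=(\mu^Tx)^2$ has a density on $(0,1)$ proportional to
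$$
w(t)=|t|^{-1/2}\,|1-t|^{\beta-1/2}e^{\kappa t}.
$$
We write $Pf$ for $\int f\,dP$.

### 2.1 Maximum Likelihood Estimation

The mean $Pt$ is the Kummer ratio $g(\kappa)=M'(a,c,\kappa)/M(a,c,\kappa)$. It is strictly increasing, has $g(0)=a/c$, and satisfies (Sra and Karp, 2013, §3.1)
$$
\kappa g'=a+(\kappa-c)g-\kappa g^2. \tag{2.1}
$$
Given an i.i.d. sample $x_1,\dots,x_n$, the maximum-likelihood estimate solves $g(\kappa)=\hat r$, where $\hat r$ is an extreme eigenvalue of the scatter matrix. Its asymptotic variance is $1/V$, where $V=g'(\kappa)=\operatorname{Var}t$.

### 2.2 Closed-form Estimators

A *closed form of order $k$* is an estimator $\hat\kappa=F(\bar T)$, where $\bar T$ lists the sample means of the monomials in $x$ of degree at most $2k$ and $F$ is semialgebraic. The function $F$ may depend on $p$ and $k$, but not on $n$.

Thus $F$ may use any fixed number of arithmetic operations, radicals, polynomial roots, eigenvectors and case distinctions. Exponentials, logarithms and iteration to convergence are excluded. The three Sra–Karp formulas, and their rule for choosing among them, are semialgebraic in $\hat r$.

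We define the efficiency at $(\mu,\kappa)$ by
$$
\operatorname{eff}=\frac1{V\mathcal R},\qquad
\mathcal R=\lim_{B\to\infty}\liminf_{n\to\infty}\mathbb E\min\{n(\hat\kappa-\kappa)^2,B\}.
$$
If $\sqrt n(\hat\kappa-\kappa)$ has a centred normal limit, this is the usual ratio of variances.

A semialgebraic formula $F(\hat r)$ converges to $F(g(\kappa))$ for all but finitely many $\kappa$. By Lemma A.1 this limit equals $\kappa$ only finitely often, so the efficiency is zero outside a finite set. We therefore take $k\ge2$ and consider the following problem.

> **Find the least worst-case loss**
> $$\operatorname{Loss}(k,p)=\inf_{F\text{ of order }k}\ \ \sup_{\mu,\ \kappa\ne0}\ (1-\operatorname{eff}).$$

## 3 Solving for the Loss

### 3.1 The Loss at a Given Concentration

For a polynomial $f$, put
$$
\mathcal A_\kappa f=\frac{(t(1-t)wf)'}{w}=t(1-t)f'+\big(a-ct+\kappa t(1-t)\big)f .
$$
Then $P\mathcal A_\kappa f=0$. Taking $f=t^j$ gives a recurrence for the moments of $P$:
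$$
\kappa m_{j+2}=(a+j)m_j+(\kappa-c-j)m_{j+1}. \tag{3.1}
$$
Let $\mathcal L_{\kappa,r}$ be the linear functional on polynomials whose moments solve (3.1) with $m_0=1$ and $m_1=r$. It is rational in $\kappa$ and affine in $r$, and $P=\mathcal L_{\kappa,g(\kappa)}$.

A second probability law obeys the same recurrence. Let $Q$ have density proportional to $w$ on
$$
J=(-\infty,0)\ \text{ if }\kappa>0,\qquad J=(1,\infty)\ \text{ if }\kappa<0 .
$$
The boundary terms again vanish, so $Q=\mathcal L_{\kappa,r}$ for some $r\notin[0,1]$.

Let $e_0=1,e_1,e_2,\dots$ be the orthonormal polynomials of $P$, and put $q_j=Qe_j$. Since $Qt\ne Pt$, we have $q_1\neq0$. Define
$$
\ell_k(\kappa)=\frac{q_1^2}{q_1^2+\dots+q_k^2}. \tag{3.2}
$$

The polynomials $\mathcal A_\kappa t^j$, $0\le j\le k-2$, have distinct degrees. They therefore form a basis of the $(k-1)$-dimensional space
$$
\mathcal V_k=\{f:\deg f\le k,\ Pf=Qf=0\}.
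$$
This space is the orthogonal complement of $\sum_{j=1}^kq_je_j$ in $\operatorname{span}(e_1,\dots,e_k)$. As $t-Pt=\sqrt V e_1$, it follows that
$$
\|\operatorname{proj}_{\mathcal V_k}t\|_{L^2(P)}^2=V(1-\ell_k). \tag{3.3}
$$

We now define an estimator. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the scatter matrix. Take $\hat\mu$ to be a unit eigenvector for $\lambda_1$ if $\lambda_1-\lambda_2\ge\lambda_{p-1}-\lambda_p$, and for $\lambda_p$ otherwise. Put $\hat m_j=n^{-1}\sum_i(\hat\mu^Tx_i)^{2j}$. For $0\le i,j\le k-2$, set
$$
b_j=(c+j)\hat m_{j+1}-(a+j)\hat m_j,\qquad d_j=\hat m_{j+1}-\hat m_{j+2},
$$
$$
\tilde\kappa=\frac{b_0}{d_0},\qquad
\hat\Omega_{ij}=\mathcal L_{\tilde\kappa,\hat m_1}\big(\mathcal A_{\tilde\kappa}t^i\cdot\mathcal A_{\tilde\kappa}t^j\big),\qquad
\hat\kappa_k=\frac{d^T\hat\Omega^{-1}b}{d^T\hat\Omega^{-1}d}. \tag{3.4}
$$
Set $\hat\kappa_k=0$ if the chosen eigenvalue is multiple or a denominator vanishes. The functional $\mathcal L$ supplies the higher moments in $\hat\Omega$, so $\hat\kappa_k$ is a closed form of order $k$.

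**Theorem 3.1 (Reduction).** *Let $p\ge3$ and $k\ge2$.*

1. *For every closed form of order $k$ and every $\mu$, we have $\operatorname{eff}\le1-\ell_k(\kappa)$ for all but finitely many $\kappa$.*
2. *The estimator (3.4) has $\operatorname{eff}=1-\ell_k(\kappa)$ for every $\mu$ and every $\kappa\ne0$.*

*Consequently $\operatorname{Loss}(k,p)=\sup_{\kappa\ne0}\ell_k(\kappa)$.*

*Proof.* Parts 1 and 2 are proved in §A.1. The function $\ell_k$ is continuous on $\kappa\ne0$, so removing finitely many points does not change its supremum. ∎

### 3.2 Bounds on the Worst Case

For $0\le\omega<1$, define
$$
X(\omega)=\frac{3-\omega}{5+\omega},\qquad
Y(\omega)=\frac{(1+\omega)(3-\omega)^3}{(1-\omega)(3+\omega)^3},\qquad
\Delta(k,p)=\min_{0\le\omega<1}X(\omega)^{2k}Y(\omega)^\beta .
$$
We have
$$
(\log X)'=-\frac{16}{(3-\omega)(5+\omega)},\qquad
(\log Y)'=\frac{16\omega^2}{(1-\omega^2)(9-\omega^2)}.
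$$
Hence $1/3<X\le3/5$ and $Y\ge Y(0)=1$, so $9^{-k}\le\Delta\le(9/25)^k$. The minimiser $\omega_*$ is the solution of
$$
\frac{\omega^2(5+\omega)}{(1-\omega^2)(3+\omega)}=\frac k\beta, \tag{3.5}
$$
whose left side increases from $0$ to $\infty$. Put
$$
\kappa_*=k\,\frac{(3-\omega_*)(1+\omega_*)^2}{\omega_*^2(5+\omega_*)}
=\beta+\frac{4k(1+\omega_*)}{\omega_*(5+\omega_*)}. \tag{3.6}
$$

**Theorem 3.2 (Worst-case loss).** *There is an absolute constant $C$ such that, for all $p\ge3$ and $k\ge2$,*
$$
\frac{\Delta(k,p)}{Ck^2}\ \le\ \ell_k(\kappa_*)\ \le\ \operatorname{Loss}(k,p)\ \le\ k^C\Delta(k,p).
$$

*Proof.* The middle inequality follows from Theorem 3.1. The outer ones are Theorems A.8 and A.9. ∎

### 3.3 Asymptotics of the Bounds

**Theorem 3.3.** *As $k\to\infty$:*

1. *For fixed $p\ge3$, $\operatorname{Loss}(k,p)=9^{-k}k^{O_p(1)}$.*
2. *$\sup_{p\ge3}\operatorname{Loss}(k,p)=(9/25)^kk^{O(1)}$.*
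3. *$\operatorname{Loss}(k,p)^{1/k}$ tends to $1/9$ if $p/k\to0$, and to $9/25$ if $p/k\to\infty$.*

*Proof.* By Theorem 3.2 it suffices to estimate $\Delta$. Taking $\omega=1-1/k$ gives $9^{-k}\le\Delta\le C9^{-k}(2k)^\beta$, which proves part 1.

If $\beta/k\to\infty$, then $\omega_*\to0$, while $X(\omega_*)^2\le\Delta^{1/k}\le9/25$. This proves part 2 and the second half of part 3.

If $\beta/k\to0$, then $\limsup\Delta^{1/k}\le X(\omega)^2$ for each fixed $\omega<1$. Letting $\omega\to1$ completes the proof. ∎

Table 1 lists these limits and one intermediate case. Its last column follows from (3.5) and (3.6).

| Regime, $k\to\infty$ | Limit of $\omega_*$ | Limit of $\operatorname{Loss}^{1/k}$ | Concentration giving the lower bound |
|---|---|---|---|
| $p/k\to0$ | $1$ | $1/9$ | $\kappa_*\sim4k/3$ |
| $p/k\to42/11$ | $1/2$ | $\approx0.245$ | $\kappa_*\sim45k/11$ |
| $p/k\to\infty$ | $0$ | $9/25$ | $\kappa_*-p/2\sim\sqrt{8kp/15}$ |

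*Table 1: Summary of the regimes.*

## 4 Application to Fourth-Moment Estimators

The score-matching estimator $\tilde\kappa$ and the Watson estimator of Fischer et al. (2024) have order two. For this order we can give an explicit barrier.

**Theorem 4.1.** *As $p\to\infty$, $1-\ell_2(\beta+2\sqrt\beta)$ tends to $0.656\ldots$. Hence, for all sufficiently large $p$, there is an open interval of concentrations with the following property. For each $\mu$, every closed form of order two has efficiency below $2/3$ at all but finitely many points of the interval.*

*Proof.* The space $\mathcal V_2$ is spanned by $\psi=\mathcal A_\kappa1=a+(\kappa-c)t-\kappa t^2$. Integration by parts gives $P(f\psi)=-P(t(1-t)f')$. So (3.3) becomes
$$
1-\ell_2=\frac{\big(P(t(1-t))\big)^2}{V\,P\big(t(1-t)(2\kappa t-\kappa+c)\big)}.
$$

Let $\kappa=\beta+2\sqrt\beta$ and $s=\sqrt\beta\,t$. Then $(1-t)^{\beta-1/2}e^{\kappa t}$ tends to $e^{2s-s^2/2}$, and it is at most $e^{1/2+2s-s^2/4}$ for $\beta\ge1$. The moments of $s$ therefore converge to those of the density proportional to $s^{-1/2}e^{2s-s^2/2}$ on $(0,\infty)$. If this density has mean $m$, its second moment is $\frac12+2m$. Consequently
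$$
1-\ell_2\longrightarrow\frac{m^2}{(\frac12+2m-m^2)(1+2m)} .
$$
The limit is below $2/3$ exactly when $4m^3-3m^2-6m-1<0$, which holds for $0<m\le1.71$.

Expanding $e^{2s}$ gives $m=\sum j\gamma_j\big/\big(2\sum\gamma_j\big)$, where
$$
\gamma_0=1,\qquad \gamma_1=\frac{2\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}=0.95597\ldots,\qquad
\gamma_{j+2}=\frac{(4j+2)\gamma_j}{(j+1)(j+2)}.
$$
Since $\gamma_{j+2}<\gamma_j/6$ for $j\ge24$, the terms with $j\ge26$ contribute less than $10^{-4}$ to either sum. We find $\sum\gamma_j=6.839\ldots$ and $\sum j\gamma_j=23.311\ldots$, so $m\approx1.7043$. The last assertion follows from continuity and Theorem 3.1. ∎

## 5 Conclusions

We determined the worst-case loss of asymptotic efficiency of semialgebraic moment estimators of the Watson concentration, for all $p\ge3$ and $k\ge2$, up to a polynomial factor in $k$. High dimension slows the decay of the loss from $9^{-k}$ to $(9/25)^k$, and no further. The exact polynomial factor remains open. Our results do not address formulas that use transcendental functions or non-polynomial statistics, nor limits in which $p$ grows with the sample size.

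## Appendix A. Mathematical Details

### A.1 Closed Forms and the Kummer Ratio

**Lemma A.1.** *If $\Pi$ is a nonzero real polynomial in two variables, then $\Pi(\kappa,g(\kappa))$ has finitely many real zeros.*

*Proof.* Suppose that it vanishes identically. Then $g$ is algebraic and meromorphic on $\mathbb C$, hence rational. So the entire function $M(a,c,\cdot)$, which has exponential type, has finitely many zeros. By Hadamard's theorem it is a polynomial times an exponential. This contradicts $M(a,c,\kappa)\sim\frac{\Gamma(c)}{\Gamma(c-a)}|\kappa|^{-1/2}$ as $\kappa\to-\infty$. Thus the zeros are isolated.

Khovanskii's theorem (1991) states the following. If $f_1,f_2$ are analytic on $\mathbb R$, with $f_1'$ a polynomial in $f_1$ and $f_2'$ a polynomial in $f_1,f_2$, then any polynomial in $f_1,f_2$ has finitely many isolated zeros. By (2.1), it applies to $f_1(s)=\pm e^s$ and $f_2=g\circ f_1$. ∎

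We also use the following facts about semialgebraic sets and functions (Bochnak et al., 1998, Ch. 2):

- A function on an open set is continuous outside a set of lower dimension.
- The frontier $\overline S\setminus S$ of a nonempty set $S$ has smaller dimension than $S$.
- The points over which a projection of $S$ has fibre dimension $j$ form a set of dimension at most $\dim S-j$.
- A subset of $\mathbb R^2$ of dimension at most one lies in an algebraic curve.

**Proof of Theorem 3.1, part 1.**

*Coordinates.* Fix $\mu$. Choose a basis $1,T_1,\dots,T_N$ of the polynomial functions of degree at most $2k$ on the sphere, with $T_1=t$ and $T_2=t^2$. We may regard $F$ as a function of the sample mean $\bar T\in\mathbb R^N$. The covariance of $T$ is nonsingular.

For $\psi$ in this space, put $\psi^\circ=\mathbb E[\psi\mid t]$. By rotational and antipodal symmetry, $\psi^\circ$ is a polynomial in $t$ of degree at most $k$ that does not depend on $\kappa$.

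On $\Theta=\{\theta\in\mathbb R^2:\theta_1\ne\theta_2,\ c\theta_1\ne a\}$, define the rational functions
$$
\chi(\theta)=\frac{c\theta_1-a}{\theta_1-\theta_2},\qquad
\tau(\theta)=\big(\mathcal L_{\chi(\theta),\theta_1}T_j^\circ\big)_{j\ge3}.
$$
The map $\theta\mapsto(\chi(\theta),\theta_1)$ is birational. By (3.1), it sends $\theta_\kappa=(Pt,Pt^2)\in\Theta$ to $(\kappa,g(\kappa))$. Hence $\mathbb ET=(\theta_\kappa,\tau(\theta_\kappa))$. For $v\in\mathbb R^{N-2}$ and $\varepsilon>0$, put
$$
\Phi(\theta,v,\varepsilon)=\frac{F(\theta,\tau(\theta)+\varepsilon v)-\chi(\theta)}{\varepsilon}.
$$

*Generic limits.* We claim that $\Phi$ has a joint limit $\Phi_0(\theta,v)\in[-\infty,\infty]$ at $(\theta,v,0)$, for $(\theta,v)$ outside a semialgebraic set $S$ of dimension less than $N$.

To see this, consider the bounded function $\Phi/(1+|\Phi|)$. Its discontinuities form a set of dimension at most $N$, whose frontier has dimension less than $N$. So it is continuous on a half-ball at a generic point $(\theta,v,0)$, and its cluster values there form an interval. The frontier of its graph has dimension at most $N$, so at a generic point there are only finitely many cluster values. The interval is therefore a point, which proves the claim.

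The set of $\theta$ for which the fibre $S_\theta$ has dimension $N-2$ has dimension at most one. By Lemma A.1 it contains $\theta_\kappa$ for only finitely many $\kappa$. Fix any other $\kappa\ne0$. Then $S_{\theta_\kappa}$ is Lebesgue null.

*The limit law.* Put $\hat\theta=(\bar T_1,\bar T_2)$ and
$$
\hat\zeta=\sqrt n(\chi(\hat\theta)-\kappa),\qquad \hat v=\sqrt n\big((\bar T_j)_{j\ge3}-\tau(\hat\theta)\big).
$$
By the delta method, $(\hat\zeta,\hat v)$ converges in law to a centred Gaussian vector $(\zeta,v)$, with $v$ nondegenerate. The continuous mapping theorem gives
$$
\sqrt n(\hat\kappa-\kappa)=\hat\zeta+\Phi(\hat\theta,\hat v,n^{-1/2})\ \Longrightarrow\ \zeta+\Phi_0(\theta_\kappa,v)
$$
on $[-\infty,\infty]$. Write $\zeta=\xi+\gamma^Tv$ with $\xi$ independent of $v$. The limit is $\xi$ plus a function of $v$, so $\mathcal R\ge\operatorname{Var}\xi$.

*The variance.* Let $\Xi(\theta,y)=\chi(\theta)-\gamma^T(y-\tau(\theta))$, and let $\psi=\nabla\Xi(\mathbb ET)^T(T-\mathbb ET)$. Then $\operatorname{Var}\xi=\mathbb E\psi^2\ge P((\psi^\circ)^2)$.

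Since $\Xi(\theta,\tau(\theta))=\chi(\theta)$, the function $(\kappa',r)\mapsto\mathcal L_{\kappa',r}\psi^\circ$ has gradient $(1,0)$ at $(\kappa,g(\kappa))$. It is affine in $r$, so $Q\psi^\circ=P\psi^\circ=0$. That is, $\psi^\circ\in\mathcal V_k$.

Differentiating along the curve $r=g(\kappa')$ gives $P(t\psi^\circ)=1$. By (3.3) and Cauchy–Schwarz, $P((\psi^\circ)^2)\ge1/(V(1-\ell_k))$. ∎

**Proof of Theorem 3.1, part 2.** The matrix $\mathbb E xx^T$ has the simple eigenvalue $g(\kappa)$ on $\mu$, and one other eigenvalue of multiplicity $p-1\ge2$. Hence $\hat\mu=\pm\mu+O_P(n^{-1/2})$.

By symmetry, the function $y\mapsto\mathbb E(y^Tx)^{2j}$ on the sphere is stationary at $\mu$. So replacing $\hat\mu$ by $\mu$ changes $\hat m_j$ by $O_P(1/n)$. It follows that $\sqrt n(b-\kappa d)\Rightarrow N(0,\Omega)$, where $\Omega$ is the Gram matrix of the polynomials $\mathcal A_\kappa t^j$ in $L^2(P)$.

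Moreover, $\hat\Omega\to\Omega$ and $d_j\to P(t^{j+1}(1-t))=-P(t\,\mathcal A_\kappa t^j)$ in probability. Therefore $\sqrt n(\hat\kappa_k-\kappa)$ has a centred normal limit with variance $\|\operatorname{proj}_{\mathcal V_k}t\|^{-2}$. Now use (3.3). ∎

### A.2 Estimates for the Two Laws

From here on, $C$ denotes an absolute constant that may change from line to line. We write $f_1\preceq f_2$ for $f_1\le k^Cf_2$. Since $k\ge2$, this notation absorbs constants. Put
$$
\varphi(t)=\kappa t+\beta\log(1-t)\quad(t<1),\qquad d\alpha=|t(1-t)|^{-1/2}dt,
$$
so that $w\,dt=e^\varphi d\alpha$ for $t<1$. The maximum of the concave function $\varphi$ on $[0,1)$ is
$$
\varphi_+=0\quad(\kappa\le\beta),\qquad \varphi_+=\kappa-\beta+\beta\log(\beta/\kappa)\quad(\kappa\ge\beta).
$$
We shall use the identities
$$
K_j:=\sum_{i=0}^jq_i^2=\sup_{\deg f\le j}\frac{(Qf)^2}{P(f^2)},\qquad \ell_k=\frac{K_1-1}{K_k-1}. \tag{A.1}
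$$

**Lemma A.2 (Level sets).** *Let $I=\{t\in[0,1):\varphi(t)\ge\varphi_+-1\}$.*

1. *$\int_0^1e^\varphi d\alpha\le Ce^{\varphi_+}\alpha(I)$.*
2. *If $\kappa>0$, then $q_1^2\ge1/C$.*
3. *If $\deg h\le k$ and $h^2\le e^{\varphi_+-\varphi}$ on $[0,1)$, then $P((1+e_1^2)h^2)\preceq1$.*

*Proof.* On any subinterval of $[0,1]$, the average of $t^{-1/2}$ is at most twice its infimum, and the same holds for $(1-t)^{-1/2}$. The sum of these two functions lies between $1$ and $\sqrt2$ times the density of $\alpha$. So the average of that density is at most three times its infimum.

Let $t_+$ be the maximiser of $\varphi$ on $[0,1)$, and let $I_j=\{t\in[0,1):\varphi\ge\varphi_+-j\}$ for integers $j\ge1$. Concavity gives $I_j\subset t_++j(I-t_+)$. Hence $\alpha(I_j)\le3j\alpha(I)$. Summing over the shells $\{j-1\le\varphi_+-\varphi\le j\}$ proves part 1. Also $\int_0^1e^\varphi d\alpha\ge e^{\varphi_+-1}\alpha(I)$, so the same summation gives $V\le P((t-t_+)^2)\le C|I|^2$.

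By part 1, the density of $P$ is at least $1/(C|I|)$ on $I$. Hence $Pt\ge|I|/C$. If $\kappa>0$, then $Qt<0$ and $q_1^2\ge(Pt)^2/V$. This proves part 2.

The density bound and $P(e_1^2)=1$ show that the linear function $e_1$ satisfies $|e_1|\le C$ on $I$. Hence $|e_1|\le Cj$ on $I_j$. Since $h^2\le e$ on $I$, Chebyshev's bound on the growth of polynomials gives $h^2\le e(4j)^{2k}$ on $I_j$. Therefore
$$
P((1+e_1^2)h^2)\le C\sum_{j\ge1}j^3\min\{1,(4j)^{2k}e^{2-j}\}.
$$
The terms with $j>Ck^2$ have a bounded sum, which proves part 3. ∎

Call a nonzero real polynomial $h$ *admissible* if $\deg h\le k-1$, all its zeros lie in $[0,1]$, and $h^2\le e^{\varphi_+-\varphi}$ on $[0,1)$.

**Lemma A.3 (Test polynomials).** *If $h$ is admissible, then $\ell_k\preceq(Q|h|)^{-2}$.*

*Proof.* Put $f=1+q_1e_1$. Then $Qf=K_1$ and $f^2\le K_1(1+e_1^2)$. On $J$, the polynomial $h$ has constant sign, and both $f$ and $|h|$ are positive and nondecreasing in the distance from $[0,1]$. Chebyshev's association inequality gives $|Q(fh)|\ge K_1Q|h|$. Inserting $fh$ in (A.1), we obtain
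$$
\ell_k\le\frac{K_1}{K_k}\le\frac{P((1+e_1^2)h^2)}{(Q|h|)^2}.
$$
Now apply Lemma A.2(3). ∎

**Lemma A.4 (Tail bound).** *If $\kappa\ge\beta$ and $t\le0$, then*
$$
Q((-\infty,t])\ge C^{-1}e^{\varphi(t)}(1+|\varphi(t)|)^{-3/2}.
$$

*Proof.* Put $D(s)=-\varphi(-s)=\kappa s-\beta\log(1+s)$ for $s\ge0$. Its derivative is nonnegative, increasing and concave. Hence $D(s)/s$ is nondecreasing and $D(s)/s^2$ is nonincreasing.

Let $D(s_1)=1$. We have $s_1\le4$, because $D(4)\ge(4-\log5)/2>1$. Since $D(s)\ge s/s_1-1$, the normalising constant of $Q$ is at most $C\sqrt{s_1}$.

Let $s\ge s_1$ and $y=D(s)$. Then $s\le4y$, and $D\le y+3$ on $[s,s+s/y]$. The unnormalised mass of this interval is at least
$$
\frac{e^{-y-3}\,s/y}{\sqrt{2s(1+8y)}}\ge C^{-1}\sqrt{s_1}\,e^{-y}y^{-3/2}.
$$
For $s<s_1$, use the bound at $s_1$. ∎

### A.3 The Extremal Potential

Given $0<R\le1/4$, we use the substitution
$$
t=R(2-z-1/z),\qquad |z|\ge1. \tag{A.2}
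$$
The unit circle corresponds to $[0,4R]$, the ray $z>1$ to $t<0$, and the ray $z<-1$ to $t>4R$.

**Lemma A.5 (Discretisation).** *Let $\Lambda$ be analytic near the closed unit disc, with real Taylor coefficients. Suppose that $H(z)=k+z\Lambda'(z)$ satisfies $0\le\operatorname{Re}H\le4k$ on the unit circle. Put*
$$
u(t)=k\log|z|-\operatorname{Re}\Lambda(1/z).
$$
*Then, up to an additive constant, $u(t)$ is the integral of $\log|t-\cdot|$ against a positive measure of mass $k$ on $[0,4R]$. Moreover, there is a real polynomial $h$ of degree $k-1$, with zeros in $[0,4R]$, such that*
$$
|h|\le e^u\ \text{ on }\mathbb R,\qquad |h|\ge\frac{e^u}{Ck^2|z|}\ \text{ on }\mathbb R\setminus(0,4R).
$$

*Proof.* Work in the variable $s=t/R$. Let $\nu$ be the image of the measure $\operatorname{Re}H(e^{i\vartheta})\,d\vartheta/\pi$ on $[0,\pi]$ under $y=2-2\cos\vartheta$. It has mass $k$, and it gives mass at most $Ck\sqrt\varepsilon$ to an interval of length $\varepsilon$. For $|z|>1$,
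$$
\log|s-y|=\log|z|-2\sum_{j\ge1}\frac{\cos j\vartheta}{j}\operatorname{Re}z^{-j}.
$$
Termwise integration gives $U(s):=\int\log|s-y|\,d\nu(y)=u+\Lambda(0)$. By continuity this also holds for $|z|=1$.

Split $[0,4]$ into consecutive cells $E_j=[y_{j-1},y_j]$, $1\le j\le k$, each of mass one. Put $h_0(s)=\prod_{j=1}^{k-1}(s-y_j)$.

Let $E_i$ be a cell nearest to $s$. For $j<i$, every point of $E_j$ is at least as far from $s$ as $y_j$ is. For $j\ge i$, the same holds for $E_{j+1}$. Hence
$$
\log|h_0(s)|-U(s)\le-\int_{E_i}\log|s-y|\,d\nu(y)
\le\int_0^\infty\min\{1,Cke^{-v/2}\}\,dv\le2\log k+C.
$$

For $s\le0$, the point $y_j$ is the farthest point of $E_j$ from $s$. For $s\ge4$, it is the farthest point of $E_{j+1}$. In both cases $\log|h_0(s)|\ge U(s)-\log(|s|+4)$, and $|s|+4\le8|z|$. Take $h=e^{-\Lambda(0)}h_0/(Ck^2)$. ∎

We now fit this lemma to $\varphi$. For $0<\omega<1$, set
$$
R=\frac\omega{(1+\omega)^2},\qquad A=\frac{\beta\omega}{1-\omega}-k,\qquad
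\kappa=\frac AR=\frac{\beta(1+\omega)^2}{1-\omega}-\frac{k(1+\omega)^2}\omega .
$$
The last expression increases from $-\infty$ to $\infty$, so $\kappa$ determines $\omega$. For $\kappa\ge\beta$, put $z_0=k/(A\omega)$. This decreases to $0$ as $\kappa\to\infty$. At $\kappa=\beta$ we have
$$
z_0=\frac{3+\omega}{1-\omega}=\frac{k(1+\omega)^2}{\beta\omega^2}.
$$
This value exceeds $3$. It is at most $7$ if $\omega\le1/2$, and at most $18k$ otherwise. So there is a $\kappa_1>\beta$ at which $z_0=1$, and
$$
1\le z_0\le18k\qquad(\beta\le\kappa\le\kappa_1). \tag{A.3}
$$

Define
$$
\Lambda(z)=A(1-z)+\beta\log\frac{1+\omega z}{1+\omega},\qquad G(z)=k\log z+\Lambda(z).
$$
From $1-t=(1+\omega z)(1+\omega/z)/(1+\omega)^2$ and $\beta\omega=(k+A)(1-\omega)$, we obtain
$$
\varphi(t)=\Lambda(z)+\Lambda(1/z),\qquad H(z)=zG'(z)=k\,\frac{(1+z)(1-z/z_0)}{1+\omega z}. \tag{A.4}
$$

**Lemma A.6.** *Let $\beta\le\kappa\le\kappa_1$. Then $\Lambda$ satisfies the hypotheses of Lemma A.5, and:*

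1. *$2u+\varphi\le0$ on $[0,1)$, with equality on $[0,4R]$. If $\kappa=\kappa_1$, the inequality holds on all of $(-\infty,1)$.*
2. *For $z\ge1$, we have $u+\varphi=G(z)$ and $u\le2k\log z$. Also $G(1)=0$, and $G$ increases on $[1,z_0]$ and decreases afterwards.*

*Proof.* Put $\eta=1/z_0\in(0,1]$. For $z=e^{i\vartheta}$,
$$
\operatorname{Re}H=k\,\frac{(1-\eta)(1+\omega)(1+\cos\vartheta)+\eta(1-\cos2\vartheta)}{|1+\omega z|^2}\ge0.
$$
Also $|1+z|\le2|1+\omega z|$, so $|H|\le4k$.

By (A.4), $2u+\varphi=0$ on the unit circle. For real $z$ with $t<1$, its derivative with respect to $\log|z|$ is $H(z)+H(1/z)$. The interval $4R<t<1$ corresponds to $z=-y$ with $1<y<1/\omega$. There this derivative equals
$$
-k(y-1)\Big[\frac{1+\eta y}{1-\omega y}-\frac1y\cdot\frac{1+\eta/y}{1-\omega/y}\Big]\le0 .
$$
If $\eta=1$ and $z>1$, it equals
$$
-k(z^2-1)\Big[\frac1{1+\omega z}-\frac1{z^2+\omega z}\Big]\le0 .
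$$
This proves part 1. Part 2 follows from (A.4), from $\Lambda(1)=0$, and from $z\,du/dz=H(1/z)\le2k$. ∎

**Lemma A.7.** *On $[\beta,\kappa_1]$, the function $\Psi(\kappa)=G(z_0)+\varphi_+/2$ has its minimum at $\kappa_*$. At that point $e^{-2\Psi}=\Delta(k,p)$ and $5/3<z_0<3$.*

*Proof.* Regard $G$ as a function of independent variables $z,\omega,\kappa$, by writing $A=\kappa R(\omega)$. Then
$$
\partial_zG=\frac{k+z\Lambda'(z)}z,\qquad
\partial_\omega G=\frac{z-1}{1+\omega}\Big[\frac\beta{1+\omega z}-\frac{A(1-\omega)}\omega\Big],\qquad
\partial_\kappa G=R(1-z).
$$
Along our family, the first derivative vanishes at $z_0$ by (A.4). The second vanishes there because $1+\omega z_0=\beta\omega/(A(1-\omega))$. Since $d\varphi_+/d\kappa=1-\beta/\kappa$, it follows that
$$
2\kappa\Psi'(\kappa)=2A(1-z_0)+\kappa-\beta
=\frac{\beta\omega^2(5+\omega)-k(1-\omega^2)(3+\omega)}{\omega(1-\omega)}. \tag{A.5}
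$$
By (3.5), the right side changes sign exactly once, from negative to positive, at $\omega=\omega_*$. At this point,
$$
A=\frac{k(3-\omega)}{\omega(5+\omega)},\quad z_0=\frac{5+\omega}{3-\omega},\quad
\frac{1+\omega z_0}{1+\omega}=\frac{3+\omega}{3-\omega},\quad
\frac\beta\kappa=\frac{(1-\omega)(3+\omega)}{(1+\omega)(3-\omega)}.
$$
Thus $\kappa=\kappa_*$. Since $5/3<z_0<3$ and $\beta/\kappa<1$, this point lies in $(\beta,\kappa_1)$.

By (A.5), the terms $A(1-z_0)$ and $(\kappa-\beta)/2$ in $\Psi(\kappa_*)$ cancel. What remains is $2\Psi(\kappa_*)=-2k\log X(\omega_*)-\beta\log Y(\omega_*)$. ∎

### A.4 Bounds on $\ell_k$

**Theorem A.8 (Lower bound).** *For $p\ge3$ and $k\ge2$, we have $\ell_k(\kappa_*)\ge\Delta(k,p)/(Ck^2)$.*

*Proof.* Take $\kappa=\kappa_*$. Let $Z_P$ and $Z_Q$ be the integrals of $e^\varphi d\alpha$ over $(0,1)$ and $(-\infty,0)$.

*The normalising constants.* The representation of $u$ in Lemma A.5 gives $u(t)\ge u(4R)+k\log(t/4R)$ for $t\ge4R$. By Lemma A.6(1), $\varphi(t)\le\varphi_+-2k\log(t/4R)$ for $4R\le t<1$. Hence $I\subset[0,8R]$, and Lemma A.2(1) yields
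$$
Z_P\le C\sqrt R\,e^{\varphi_+}.
$$

For $z>1$, the substitution (A.2) gives
$$
|t|^{-1/2}|dt|=\sqrt R\,z^{-1/2}(1+1/z)\,dz. \tag{A.6}
$$
For $1\le z\le1+1/k$ we have $z<z_0$, so Lemma A.6(2) gives $\varphi=G-u\ge-2$. Also $1-t\le2$ there. Hence $Z_Q\ge\sqrt R/(Ck)$.

*Growth of polynomials.* Let $\deg f\le k$ and $P(f^2)=1$. The function
$$
f^*(z)=f(t)\,z^{-k}e^{\Lambda(1/z)}(1+1/z)^{1/2}
$$
is analytic for $|z|>1$, including at infinity, and continuous up to the unit circle. On the circle, $t=4R\sin^2(\vartheta/2)$ and $|f^*|^2=2f^2e^\varphi|\cos(\vartheta/2)|$. Therefore
$$
\frac1{2\pi}\int_{-\pi}^\pi|f^*(e^{i\vartheta})|^2d\vartheta
=\frac1{\pi\sqrt R}\int_0^{4R}f^2e^\varphi\frac{dt}{\sqrt t}\le\frac{Z_P}{\pi\sqrt R}\le Ce^{\varphi_+}.
$$
Applying Cauchy–Schwarz to the expansion of $f^*$ in powers of $1/z$ gives
$$
|f^*(z)|\le Ce^{\varphi_+/2}(1-z^{-2})^{-1/2}\qquad(z>1).
$$
Combining this with (A.4) and (A.6), we obtain
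$$
Z_Q\,|Qf|\le C\sqrt R\,e^{\varphi_+/2}\int_1^\infty(z-1)^{-1/2}e^{G(z)}dz .
$$

We have $G\le G(z_0)$ on $[1,\infty)$. Since $z_0<3$, (A.4) also gives $zG'(z)\le-k$ for $z\ge6$. The integral is thus at most $Ce^{G(z_0)}$, and $|Qf|\le Cke^{\Psi(\kappa_*)}$.

By (A.1) and Lemma A.7, $K_k\le Ck^2/\Delta$. Finally, $\ell_k\ge q_1^2/K_k$, and $q_1^2\ge1/C$ by Lemma A.2(2). ∎

**Theorem A.9 (Upper bound).** *For $p\ge3$, $k\ge2$ and $\kappa\ne0$, we have $\ell_k(\kappa)\preceq\Delta(k,p)$.*

*Proof.* By Lemma A.3, it suffices to find an admissible $h$ with $Q|h|\succeq\Delta^{-1/2}$. We distinguish four cases.

*Case (i): $\beta\le\kappa\le\kappa_1$.* Let $h_\kappa$ be $e^{\varphi_+/2}$ times the polynomial of Lemma A.5. It is admissible by Lemma A.6(1).

Let $t_0\le0$ correspond to $z_0$. By (A.3), $|h_\kappa(t_0)|\succeq e^{u(t_0)+\varphi_+/2}$. By Lemma A.6(2),
$$
0\le-\varphi(t_0)=u(t_0)-G(z_0)\le2k\log(18k).
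$$
Lemmas A.4 and A.7 now give
$$
Q|h_\kappa|\ge|h_\kappa(t_0)|\,Q((-\infty,t_0])\succeq e^{u(t_0)+\varphi(t_0)+\varphi_+/2}=e^{\Psi(\kappa)}\ge\Delta^{-1/2}.
$$

*Case (ii): $0<\kappa<\beta$.* Use the polynomial $h_\beta$ from Case (i). Lowering $\kappa$ from $\beta$ lowers $\varphi$ on $[0,1)$ and leaves $\varphi_+=0$, so $h_\beta$ stays admissible. It also tilts $Q$ by the factor $e^{(\beta-\kappa)|t|}$. Both this factor and $|h_\beta|$ increase with $|t|$ on $J$, so $Q|h_\beta|$ does not decrease.

*Case (iii): $\kappa>\kappa_1$.* For $\kappa\ge\beta$,
$$
\varphi(t)-\varphi_+=\beta-y+\beta\log(y/\beta),\qquad y=\kappa(1-t),
$$
which depends on $\kappa$ and $t$ only through $y$. Put $h(t)=h_{\kappa_1}\big(1-\kappa(1-t)/\kappa_1\big)$. Its zeros lie in $[0,1]$. It is admissible because, at $\kappa_1$, the inequality in Lemma A.6(1) holds on all of $(-\infty,1)$.

For $t<0$ the argument of $h_{\kappa_1}$ is negative. Since $z_0=1$ at $\kappa_1$, we get
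$$
Q|h|\ge|h_{\kappa_1}(0)|\succeq e^{\Psi(\kappa_1)}\ge\Delta^{-1/2}.
$$

*Case (iv): $\kappa<0$.* Put $\lambda=\beta-\kappa$. Then $\varphi_+=0$ and $\varphi(t)\le-\lambda t$ on $[0,1)$. As $\Delta\ge9^{-k}$, it is enough to obtain $Q|h|\succeq3^k$.

If $\lambda\ge4k$, take
$$
h(t)=\Big(\frac{e\lambda t}{2(k-1)}\Big)^{k-1}.
$$
Then $h^2\le e^{\lambda t}$ for $t\ge0$, so $h$ is admissible. On $J=(1,\infty)$ we have $h\ge(2e)^{k-1}\ge3^{k-1}$.

If $\lambda<4k$, apply Lemma A.5 with $R=1/4$ and $\Lambda(z)=\lambda(z-1)/4$. Here $\operatorname{Re}H=k+\frac\lambda4\cos\vartheta\in[0,2k]$, and $u=\lambda t/2$ on $[0,1]$. The resulting polynomial $h$ is therefore admissible. The point $z=-3$ corresponds to $t=4/3$, where $u=k\log3+\lambda/3$.

On $J$, the function $w(t)e^{\lambda t}=t^{-1/2}(t-1)^{\beta-1/2}e^{\beta t}$ is increasing, because $\beta\ge1/2$. So under $Q$ the variable $t-1$ is stochastically larger than an exponential variable of rate $\lambda$. Hence
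$$
Q|h|\ge|h(4/3)|\,e^{-\lambda/3}\succeq3^k. \qquad\blacksquare
$$
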